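# A cube-root barrier for bounding the k-family-wise error rate with reused resamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling methods control the k-family-wise error rate (k-FWER) on average over the $m$ random transformations they draw. De Bie and Shawe-Taylor stated a stronger guarantee: with high probability the drawn transformations work for all null distributions at once, after a correction of order $m^{-1/2}$. We show that this rate is unattainable, and determine the attainable one up to a logarithm for sign flips. The nominal level is kept away from 0 and 1. For sign flips of $n$ observations, a worst-case excess error of at most $\eta$ is achieved with order $n/\eta^3$ resamples. Apart from bounded $m$, it requires order $n/(\eta^3\ln(1/\eta))$, provided $\eta$ is small and $n$ exceeds a constant multiple of $\ln(1/\eta)$. For every finite group with an orbit of $N\gg m^{1/3}$ points, the excess is at least of order $m^{-1/3}$. This order is exact for permutations of two-class labels when $(\ln N)^4\ll m\ll N^3$. Finally, for sign flips and the maximum of $d$ linear statistics at a level below $1/2$, we determine the order of $m$ beyond which the excess vanishes.

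## 1 Introduction

A randomisation test compares the strength of a pattern in the data with its strength in transformed copies of the data. With gene expression data, for instance, one permutes the tissue labels or, in a paired design, flips the signs of the differences. Transforming all genes together preserves their dependencies. This makes the approach well suited to controlling the k-FWER, the probability of $k$ or more false rejections.

The group of transformations is usually too large to enumerate, so a random sample $G_m$ of size $m$ is used. The standard guarantee averages over this sample [9]. If $G_m$ is stored and reused, one would like to know that this particular sample is good. Theorems 2–5 of De Bie and Shawe-Taylor [5] make such a claim. They state that, with probability $1-\delta$ over $G_m$, a procedure calibrated at level $p$ has error at most

$$\overline{\mathrm{Bin}}(m,pm,\delta)\le p+\sqrt{\ln(1/\delta)/(2m)}\tag{1}$$

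under *every* null distribution. Here $\overline{\mathrm{Bin}}$ is the binomial upper confidence limit. Their argument applies a binomial bound to one data set at a time, so the exceptional event depends on the data set.

In this paper we ask how good such a uniform guarantee can be. We find that (1) fails for all sufficiently large orbits and samples, and that the square root must be replaced by a cube root. Our main result is that commuting transformations, such as sign flips, incur a further cost that grows with the number of observations. We also give upper bounds that can take the place of (1).

## 2 Randomisation testing with a fixed sample

Let a finite group $G$ act on the data space, and let the null hypothesis consist of the $G$-invariant distributions. Let $G_m=(g_1,\dots,g_m)$ be independent uniform elements of $G$. For a real pattern function (test statistic) $\pi$, put

$$\hat P(x)=\frac1m\#\{i:\pi(g_ix)\ge\pi(x)\}.$$

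The test of [5] compares $\pi(x)$ with a threshold reached by exactly $pm$ of the values $\pi(g_ix)$. It therefore rejects if $\hat P\le p-1/m$, and only if $\hat P\le p$. The usual Monte Carlo test has the same property. Our bounds are uniform in $p$, so up to a shift of $1/m$ they apply to every test between these two rules.

An invariant distribution is a mixture of uniform distributions on orbits. We thus fix an orbit $V$ of size $N$, and write $\mu$ for uniform probability and expectation on $V$.

**Definition 1 (Worst-case level).** The worst-case level of $G_m$ is
$$L=\max_{\pi:V\to\mathbb R}\mu(\hat P\le p).$$

Breaking ties in $\pi$ can only decrease $\hat P$, so the maximum is attained by an ordering of $V$. The same worst case arises if we keep a standard statistic and vary only the null distribution.

**Lemma 1.** *Consider label permutations with the correlation statistic, or sign flips with the one-sample $t$ statistic, on $n\ge3$ observations. Given an ordering of $V$ and an integer $K$, there is a null distribution with $KN$ genes under which the $k$th largest statistic induces that ordering, for every $k\le K$.*

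*Proof.* Represent $V$ by unit vectors: centred and scaled label vectors, or scaled sign vectors. For the vector $y$ in position $j$ of the ordering, choose a unit vector $v_y$ with $\langle v_y,y\rangle=1-\tau j$. In the case of labels, choose it centred. Use $K$ copies of each $v_y$ as gene profiles, and draw the labels or signs $x$ uniformly.

The statistic of gene $y$ is a fixed increasing function of $\langle v_y,x\rangle$. As $\tau\downarrow0$ we have $v_y\to y$. Hence for small $\tau$ the $K$ largest statistics at $x$ belong to the copies of $v_x$. ■

With a common threshold for all genes and all $k$, the procedures of [5] reduce on these data to a single test. Lower bounds on $L$ therefore apply to the FWER, to the k-FWER, and to its uniform version over $k$.

We use the following notation. The norm $\|\cdot\|$ is that of $L^2(\mu)$, and

$$Tf(x)=\frac1m\sum_i f(g_ix),\qquad Df=Tf-\mu(f).$$

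The matrix of $D$ is $D(x,y)=\#\{i:g_ix=y\}/m-1/N$. We set $\chi(x)^2=\sum_yD(x,y)^2$, so that $E\chi(x)^2\le1/m$.

Throughout, $p$ lies in a fixed compact subinterval of $(0,1)$, on which constants may depend. With $\varphi$ and $\Phi$ the standard normal density and distribution function, define

$$c_p=\big(3\,\varphi(\Phi^{-1}(p))^2\big)^{1/3}.$$

For example, $c_{0.05}\approx0.317$.

## 3 Upper bounds on the k-FWER

We first establish the benchmark for the lower bounds. Let $\lambda$ be the operator norm of $D$.

**Lemma 2.** *For every $G_m$, we have $L\le p+(27\lambda^2/16)^{1/3}$.*

*Proof.* Suppose that the rejected points have mass $p+\varepsilon$ with $\varepsilon>0$. List them by decreasing $\pi$, and put $j=\lceil(p+2\varepsilon/3)N\rceil$. Let $A$ contain the first $j$ points, and let $B$ contain the $j$th and all later ones.

Then $\mu(B)\ge\varepsilon/3$. For $x\in B$ we have $T1_A(x)\le\hat P(x)\le p$, so $D1_A(x)\le-2\varepsilon/3$. Hence $4\varepsilon^3/27\le\|D1_A\|^2\le\lambda^2/4$. ■

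**Theorem 1.** *(a) For any group and orbit, with probability at least $1-\delta$,*
$$L\le p+\big(14\ln(2N/\delta)/m\big)^{1/3}.$$

*(b) Let the symmetric group act on the $N=\binom n{n_1}$ two-class label vectors, where $0<n_1<n$. If $n\to\infty$ and $m/(\ln N)^4\to\infty$, then $L\le p+2m^{-1/3}$ with probability tending to one.*

*Proof.* (a) The operator $D$ is an average of $m$ independent centred matrices of norm at most one. The matrix Hoeffding inequality [17, Theorem 1.3], applied to their self-adjoint dilations, gives $P(\lambda\ge t)\le2Ne^{-mt^2/8}$. Apply Lemma 2.

(b) We use the edge universality bound of [4, Section 2.2]. Let $X$ be a sum of independent centred self-adjoint $M\times M$ matrices of norm at most $R$. Let $\Gamma$ be the centred Gaussian matrix with the same covariance. Put $\sigma^2=\|EX^2\|$ and $\sigma_*^2=\sup E|\langle v,Xw\rangle|^2$, the supremum being over unit vectors. Except with probability $Me^{-t}$,

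$$\|X\|\le E\|\Gamma\|+C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

For $n\ge5$, the mean-zero functions on $V$ split into at most $n/2$ real, absolutely irreducible representations $\rho$, each of dimension $h\ge n-1$. Let $X$ be the dilation of $m^{-1/2}\sum_i\rho(g_i)$. By Schur orthogonality, $\Gamma$ is the dilation of a matrix of independent $N(0,1/h)$ entries. Thus $E\|\Gamma\|\le2$, $\sigma=1$, $\sigma_*\le h^{-1/2}$ and $R=m^{-1/2}$.

Taking $t=3\ln h$ and summing the failure probabilities $2/h^2$ gives $\lambda\le(2+o(1))m^{-1/2}$ with probability tending to one. Apply Lemma 2. ■

**Remark 1.** These bounds control the k-FWER simultaneously over a set $\mathcal K$ of values of $k$. Fix in advance thresholds $\sigma_\alpha(k,t)$ for the hypotheses $\alpha$, nondecreasing in a parameter $t$ from a finite set. For a set $S$ of hypotheses, let $\pi_S(X)$ be the largest $t$ at which, for some $k\in\mathcal K$, at least $k$ members of $S$ reach their thresholds. Put $\pi_S(X)=-\infty$ if there is no such $t$. Choose $\hat t$ so that $\pi_{\rm all}(g_iX)\ge\hat t$ for at most $pm$ indices.

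If some $k\in\mathcal K$ yields $k$ false rejections, then $\pi_{\rm null}(X)\ge\hat t$. Since $\pi_{\rm null}\le\pi_{\rm all}$, the function $\pi_{\rm null}$ then has $\hat P(X)\le p$. Assume, as usual, that the joint law of all transformed true-null statistics is unchanged when $X$ is replaced by $gX$. The error is then at most the largest value of $L$ over the orbits.

## 4 From fractional regions to tests

Both cube-root lower bounds follow the same plan. We reserve a set $B$ of mass $\varepsilon$. We then fill the top fraction $p$ of the ordering with points that are seldom reached from $B$, and place $B$ directly below them.

A typical point is reached from $B$ about $\varepsilon m$ times, with relative fluctuation $(\varepsilon m)^{-1/2}$. Selecting on this fluctuation lowers $\hat P$ on $B$. The gain pays for the lower position of $B$ as long as $\varepsilon\lesssim m^{-1/3}$. When the transformations commute, we can arrange for visits to arrive in batches of $r$. This multiplies the variance by $r$ and allows $\varepsilon\asymp(r/m)^{1/3}$.

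The next lemma lets us specify the top region fractionally.

**Lemma 3.** *Fix $G_m$, and assume $N\ge2/p$. Given $W:V\to[0,\infty)$, put $B=\{W>0\}$ and $B_x=\{y:0<W(y)\le W(x)\}$. Let $f:V\to[0,1]$ vanish on $B$ and satisfy $\mu(f)=p$. For $\gamma>0$, put*
$$B'=\{x\in B: Df(x)+T1_{B_x}(x)\le-\gamma-1/N\}.$$
*Then*
$$L\ge p+\mu(B')-\gamma^{-2}\mu(\chi^21_B)-C\big(\|Df\|+\|\chi\|+1/N\big).$$

*Proof.* Dependent rounding [16] gives a random set $A$ with $P(y\in A)=f(y)$, with $\big||A|-pN\big|<1$, and with pairwise nonpositively correlated indicators. (Add a dummy point if $pN$ is not an integer.) Treating the positive and negative entries of $D(x,\cdot)$ separately gives

$$\operatorname{Var}D1_A(x)\le\chi(x)^2.\tag{2}$$

Rank $A$ first, in uniformly random order. Rank $B$ next, by increasing $W$, and then the remaining points.

For $x\in B'$,
$$\hat P(x)=\mu(A)+D1_A(x)+T1_{B_x}(x)\le p-\gamma+(D1_A-Df)(x).$$
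By (2), this point escapes rejection with probability at most $\chi(x)^2/\gamma^2$.

Now condition on $A$, and let $x\in A$ have position $j$. Then $\hat P(x)-j/N$ equals $D(x,x)$ plus the sum of $D(x,y)$ over a uniform $(j-1)$-subset of $A\setminus\{x\}$. Its mean is a convex combination of $D(x,x)$ and $D1_A(x)$, and its variance is at most $\chi(x)^2$. So its second moment is at most $e(x)^2$, where $e=|D1_A|+2\chi$.

The position $j$ is uniform, and at most two positions exceed $pN-1$. By Chebyshev's inequality, $x$ escapes rejection with probability at most

$$\frac1{|A|}\Big(2+\sum_{l\ge1}\min\{1,N^2e(x)^2/l^2\}\Big)\le\frac{2+2Ne(x)}{|A|}.$$

As $\mu(A)\ge p/2$, the expected mass lost from $A$ is at most $2/N+(4/p)E\mu(e)$. By (2), $E\mu(e)\le\|Df\|+3\|\chi\|$. Since $E\mu(A)=p$, the expected rejected mass is at least the stated bound, and some ordering achieves it. ■

We shall build $f$ from a smooth step. Let $\xi$ be standard normal, and let $0<c<c_p$. There is a function $\psi\ge0$, with $\sup\psi<1$ and with bounded first and second derivatives, such that

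$$E\psi(\xi)=p,\qquad \iota:=-E\psi'(\xi),\qquad\beta:=\iota\sqrt{3/c}-c>0.\tag{3}$$

Indeed, take $\psi(t)=(1-\zeta)\Phi((z-t)/\zeta)$, with $z$ chosen to give mean $p$. Then $\iota\to\varphi(\Phi^{-1}(p))$ as $\zeta\downarrow0$. When $p$ varies along a sequence, we pass to a subsequence on which it converges and choose $c$ and $\psi$ for the limit.

## 5 A lower bound for commuting transformations

We can now prove the main result. For sign flips of $n$ observations it applies with $N=2^n$.

**Theorem 2.** *Given $\theta\in(0,1)$, there is $\kappa_0>0$ with the following property. Let $G$ be an abelian group of order $N$ acting on itself, and let $r\ge1$ be an integer with*
$$r/m\le\kappa_0,\qquad(em/r)^{5r}\le N.$$
*Then, with probability at least $1-N^{-1/5}$ over $G_m$,*
$$L\ge p+\theta c_p(r/m)^{1/3}.$$

*Proof.* Write $G$ additively and put $g_J=\sum_{j\in J}g_j$. Define

$$a=\binom m{r-1},\qquad b=\binom mr,\qquad\kappa=\frac ab=\frac r{m-r+1},$$
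$$U(y)=\{y-g_J:|J|=r-1\},\qquad Q(y)=\{y-g_J:|J|=r\}.$$

Both $a+b$ and $m+1$ are at most $(em/r)^r\le N^{1/5}$.

*Step 1: the event for $G_m$.* Consider the integer vectors $e_i-1_J$ with $0\le i\le m$ and $|J|\in\{r-1,r\}$. Here $e_0=0$, and $e_1,\dots,e_m$ is the standard basis. There are at most $N^{2/5}$ of these vectors.

If two of them differ modulo 2, their difference has an entry $\pm1$. The corresponding combinations of $g_1,\dots,g_m$ then coincide with probability $1/N$. So with probability at least $1-N^{-1/5}$, no such coincidence occurs. Fix a sample with this property.

The $g_i$ are then distinct, so $\chi^2\le1/m\le\kappa$. For every $y$, the sets $U(y)$ and $Q(y)$ are disjoint and have sizes $a$ and $b$. For $x\in G$ and $y_i=x+g_i$, we also have the following.

1. The set $U(x)$ is disjoint from each $U(y_i)$. Each point of $U(x)$ belongs to $Q(y_i)$ for all but at most $r-1$ indices $i$.
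2. For $i\ne j$, the sets $U(y_i)$ and $Q(y_j)$ are disjoint. Moreover, $|U(y_i)\cap U(y_j)|\le2\kappa a$ and $|Q(y_i)\cap Q(y_j)|\le2\kappa b$.

For the first claim, $x-g_J=y_i-g_{J'}$ forces $J'=J\triangle\{i\}$, and the equality does hold for this $J'$ when $i\notin J$. For the second, $y_i-g_J=y_j-g_{J'}$ forces $J'=J\triangle\{i,j\}$. The two sets must then have equal size, so $J$ contains exactly one of $i$ and $j$. At most a fraction $2r/m\le2\kappa$ of the sets of that size do so.

It suffices to prove $L\ge p+(c-o(1))\kappa^{1/3}$ for each $c<c_p$, along any sequence of such samples with $\kappa\to0$. Put $\varepsilon=c\kappa^{1/3}$.

*Step 2: the construction.* Give each $z\in G$ an independent mark $w(z)$. The mark is zero with probability $1-\varepsilon/a$, and otherwise uniform on $(0,1)$. From here on, probabilities refer to the marks.

Let $s^2=b\operatorname{Var}w$. Then $s^2\sim\varepsilon/(3\kappa)$, so $1/s\sim\sqrt{3/c}\,\kappa^{1/3}$. With $\psi$ as in (3), define

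$$W(y)=\sum_{z\in U(y)}w(z),\qquad Z(y)=\frac1s\sum_{z\in Q(y)}(w(z)-Ew),\qquad F=\psi(Z)1_{\{W=0\}}.$$

The variable $Z(y)$ is independent of $W(y)$. It is asymptotically standard normal, because its summands are bounded by $1/s\to0$. Also $q:=P(W(y)=0)\ge1-\varepsilon$. Hence $p_0:=EF(y)=p+o(1)$.

Each $F(y)$ shares marks with at most $(a+b)^2$ of the variables $F(y')$. Therefore

$$\operatorname{Var}\mu(F)\le(a+b)^2/N\le m^{-3}.\tag{4}$$

The event $\mathcal E=\{|\mu(F)-p_0|\le\kappa^{1/2}\}$ thus fails with probability at most $m^{-2}=o(\varepsilon)$. On $\mathcal E$, the function $f=pF/\mu(F)$ eventually meets the conditions of Lemma 3, and $p/\mu(F)\to1$.

*Step 3: conditional variances.* Fix $x$, and condition on the marks $\mathcal F$ in $U(x)$. Suppose that $Y_i\in[0,1]$ is a function of $W(y_i)$, $Z(y_i)$ and $\mathcal F$. We claim that

$$\operatorname{Var}\Big(\frac1m\sum_iY_i\,\Big|\,\mathcal F\Big)\le2\kappa.\tag{5}$$

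The variable $Y_i$ is symmetric in the marks within each of the two blocks $U(y_i)$ and $Q(y_i)\setminus U(x)$. By property 2, the marks that it shares with $Y_j$ make up at most a fraction $2\kappa/(1-\kappa)\le4\kappa$ of each block.

Consider the variance of the conditional expectation of $Y_i$ given those marks. By symmetry, it is unchanged if they are replaced by uniformly random subsets of the blocks of the same sizes. Each nonconstant term in the Hoeffding decomposition of $Y_i$ is then retained with probability at most $4\kappa$. So this variance is at most $4\kappa\cdot\frac14=\kappa$.

Given their shared marks, $Y_i$ and $Y_j$ are independent. By Cauchy–Schwarz, their covariance is at most $\kappa$. This proves (5).

*Step 4: conditional means.* Write $Z(y_i)=Z_i+u_i$, where $u_i$ is the contribution of $U(x)\cap Q(y_i)$. Then $Eu_i=0$ and $Eu_i^2\le\kappa$. The variables $Z_i$ and $W(y_i)$ and the marks $\mathcal F$ are mutually independent.

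Let $\Psi_i(u)=E\psi(Z_i+u)$. The central limit theorem gives $\Psi_i'(0)\to-\iota$, uniformly in $i$. Furthermore, $E[F(y_i)\mid\mathcal F]=q\Psi_i(u_i)$, and Taylor's formula gives $p_0=q\Psi_i(0)+O(\kappa)$. Thus

$$E[TF(x)\mid\mathcal F]-p_0=\frac qm\sum_i\big(\Psi_i(u_i)-\Psi_i(0)\big)+O(\kappa).\tag{6}$$

Equations (4)–(6) imply $E\|DF\|^2=O(\kappa)$.

With probability at least $\varepsilon(1-\varepsilon)$, exactly one mark in $U(x)$ is nonzero. Its value $t=W(x)$ is then uniform on $(0,1)$. By property 1, $u_i=(t+O(\varepsilon))/s$ for all but $r-1=o(m)$ indices, and $u_i=O(1/s)$ for the rest. So (6) equals $-\iota t/s+o(1/s)$.

A union bound over $U(y_i)$ gives $P(0<W(y_i)\le t)\le\varepsilon t$. Hence $T1_{B_x}(x)$ has conditional mean at most $\varepsilon t$. By (3), these two conditional means add up to at most
$$-(\beta t-o(1))\kappa^{1/3}.$$
By (5), both conditional standard deviations are $O(\kappa^{1/2})$.

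*Step 5: conclusion.* Take $\gamma=\kappa^{2/5}$. Chebyshev's inequality and integration over $t$ give $P(\mathcal E,\ x\in B')\ge(1-o(1))\varepsilon$ for every $x$.

Multiply the inequality of Lemma 3 by $1_{\mathcal E}$ and take expectations. Since $E\mu(B)\le\varepsilon$, its error terms total $O(\kappa^{1/5}\varepsilon+\kappa^{1/2})=o(\varepsilon)$. Hence $L\ge p+(1-o(1))\varepsilon$. ■

Together with Theorem 1, this determines the required number of resamples up to a factor $\ln(1/\eta)$.

**Corollary 1.** *There are constants $C,\eta_0>0$ such that the following holds. Let $G$ be an abelian group of order $N$ acting on itself, let $0<\eta\le\eta_0$, and assume $\ln N\ge C\ln(1/\eta)$. If*
$$C\le m\le\frac{\ln N}{C\eta^3\ln(1/\eta)},$$
*then $L>p+\eta$ with probability at least $1-N^{-1/5}$. If $m\ge14\ln(2N/\delta)/\eta^3$, then $L\le p+\eta$ with probability at least $1-\delta$.*

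*Proof.* Use Theorem 2 with $\theta=1/2$ and $r=\lceil(3\eta/c_p)^3m\rceil$. Its conditions hold for suitable constants, because $r/m=O(\eta^3+1/m)$ and $r\ln(em/r)=O((\eta^3m+1)\ln(1/\eta))$. The second statement is Theorem 1(a). ■

## 6 A lower bound for every group

For $r=1$, commutativity can be dropped and the orbit may be much smaller.

**Theorem 3.** *Given any sequence of finite groups and orbits with $m\to\infty$ and $N^3/m\to\infty$, and given $\theta\in(0,1)$, with probability tending to one,*
$$L\ge p+\theta c_p\,m^{-1/3}.$$

*Proof.* Take $c<c_p$ and $\psi$ as in (3). Put $\varepsilon=cm^{-1/3}$ and $h=\lceil\varepsilon N\rceil$, so that $h\to\infty$. Fix a set $B$ of $h$ points. Let $W$ take the values $1/h,2/h,\dots,1$ on $B$ and vanish elsewhere. Define

$$s^2=m\operatorname{Var}_\mu W\sim\frac{\varepsilon m}3,\qquad u=\frac{W-\mu(W)}s,$$
$$Z(y)=\sum_iu(g_i^{-1}y),\qquad F=\psi(Z)1_{V\setminus B}.$$

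Note that $\|u\|^2=1/m$. Probabilities now refer to $G_m$.

Each pair $(Z(y),Z(y'))$ has unit variances. It is a sum of independent centred vectors whose coordinates are bounded by $1/s\to0$. Since $W\ge0$, its absolute correlation, averaged over $y$ and $y'$, is at most $2\mu(W)^2/\operatorname{Var}_\mu W=O(\varepsilon)$.

The bivariate central limit theorem therefore gives $\mu(\phi(Z))\to E\phi(\xi)$ in mean square, for every bounded continuous $\phi$. In particular,

$$\mu(F)=p+o_P(1),\qquad\mu\big(\psi'(Z)1_{V\setminus B}\big)=-\iota+o_P(1).\tag{7}$$

So $f=pF/\mu(F)$ is admissible in Lemma 3 with probability tending to one.

Fix $x$. Let $Z_i$ be $Z$ without its $i$th term, and let $Z_{ij}$ omit terms $i$ and $j$. Set

$$F_i=\psi(Z_i+u(x))1_{V\setminus B},\qquad F_{ij}=\psi(Z_{ij}+u(x))1_{V\setminus B},$$
$$M_i=F_i(g_ix)-\mu(F_i),\qquad M_{ij}=F_{ij}(g_ix)-\mu(F_{ij}).$$

Both $M_i$ and $M_{ij}$ have mean zero over $g_i$, and $M_{ij}$ does not involve $g_j$. For $i\ne j$ it follows that

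$$EM_iM_j=E(M_i-M_{ij})(M_j-M_{ji})=O(1/m),$$

because $E(M_i-M_{ij})^2\le E\|F_i-F_{ij}\|^2\le C\|u\|^2$. Hence the average of the $M_i$ has second moment $O(1/m)$.

Now $F(g_ix)=F_i(g_ix)$ and $\|Z-Z_i\|=m^{-1/2}$. Consequently

$$DF(x)=\mu\big([\psi(Z+u(x))-\psi(Z)]1_{V\setminus B}\big)+R(x),\qquad ER(x)^2=O(1/m).\tag{8}$$

This gives $E\|DF\|^2=O(1/m)$. By (7) and Taylor's formula, the first term of (8) is $-\iota W(x)/s+o_P(1/s)$, uniformly in $x$.

For $x\in B$, the variable $T1_{B_x}(x)$ has mean $W(x)h/N$ and variance at most $1/m$. Thus

$$Df(x)+T1_{B_x}(x)=-\beta W(x)m^{-1/3}+o_P(m^{-1/3}),$$

with probability bounds that are uniform in $x\in B$.

Take $\gamma=m^{-2/5}$. As $\gamma+1/N=o(\varepsilon)$, we obtain $\mu(B')=(1-o_P(1))\varepsilon$. The error terms in Lemma 3 are $O_P(m^{-1/5}\varepsilon+m^{-1/2}+1/N)=o_P(\varepsilon)$. Since $c<c_p$ was arbitrary, the result follows. ■

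**Corollary 2.** *For permutations of two-class labels with $(\ln N)^4\ll m\ll N^3$, with probability tending to one,*
$$(c_p-o(1))\,m^{-1/3}\le L-p\le2m^{-1/3}.$$

*Proof.* Combine Theorems 1(b) and 3. ■

In particular, for fixed $\delta$ the bound (1) fails with probability tending to one in the gene expression setting of Lemma 1.

The two common resampling schemes also behave differently. For $n^4\ll m\le2^{o(n)}$, Theorem 2 allows $r\asymp n/\ln m$. The excess for sign flips is then larger than that for permutations of balanced labels by a factor of order at least $(n/\ln m)^{1/3}$.

## 7 The number of hypotheses

Lemma 1 uses very many genes, so it is natural to ask what happens with only $d$ of them. For $G=V=\{\pm1\}^n$, let $L_d$ be the worst-case level over the pattern functions

$$\pi(x)=\max_{\alpha\le d}\langle v_\alpha,x\rangle,\qquad v_\alpha\in\mathbb R^n.$$

This is the worst-case FWER, under the complete null, of the maximum of $d$ sum statistics. Put

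$$\ell=\min\{n,\,1+\lfloor\log_2d\rfloor\},\qquad H=\ell\ln(en/\ell).$$

**Theorem 4.** *Fix $p\in(0,1/2)$, and let $m,n\to\infty$ with $d\ge1$ arbitrary.*

*(a) If $m/H\to\infty$, then $L_d\le p+o_P(1)$.*

*(b) If $m=O(H)$, there is $\eta>0$ such that $L_d\ge p+\eta$ with probability tending to one.*

*Proof.* For nonempty $I$, the parity $x\mapsto\prod_{j\in I}x_j$ is an eigenfunction of $D$. Its eigenvalue $b_I$ is an average of $m$ independent uniform signs, and these eigenvalues are pairwise independent.

(a) If $\ell=n$, use Theorem 1(a). Otherwise, fix $\eta\in(0,1/2)$ and let $A$ be the smallest set $\{\pi\ge t\}$ of mass greater than $p+\eta$. The points $x$ with $\mu(\pi\ge\pi(x))\le p+\eta$ have mass at most $p+\eta$. Any other rejected point has $T1_A(x)\le p$. The level is thus at most $p+\eta+\|D1_A\|^2/\eta^2$.

The complement of $A$ is an intersection of $d$ halfspaces. Kane [11] proved that the indicator of such a set has noise sensitivity $O(\sqrt{\tau\ln(2d)})$ at noise rate $\tau$. Hence, for any fixed integer $R$, the Fourier weight of $1_A$ above degree $R\ell$ is $O(R^{-1/2})$.

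There are at most $e^{RH}$ sets $I$ with $|I|\le R\ell$. By Hoeffding's inequality, the maximum of their $|b_I|$ is $o_P(1)$. So $\|D1_A\|^2\le O(R^{-1/2})+o_P(1)$, uniformly in $A$. Let $R\to\infty$ and then $\eta\to0$.

(b) Reserve the first $h$ coordinates, for a constant $h$ chosen below. For large $n$, the other coordinates have at least $e^{c'H}$ nonempty subsets $I$ of size at most $\ell$, where $c'>0$ is absolute.

For fixed $\rho\in(0,1)$, Stirling's formula gives $P(b_I\le-\rho)\ge e^{-\rho^2m-o(m)}$. Choose $\rho$ so small that $\rho^2m\le c'H/2$ and $2p<1-\rho$. By pairwise independence and Chebyshev's inequality, some such $I$ has $b_I\le-\rho$ with probability tending to one.

Choose $h$ and a multiple $v$ of $2^{-h}$ with $2p<v<2p/(1-\rho)$. For each of the $2^{|I|-1}\le d$ sign patterns $\omega$ on $I$ with product $+1$, take the linear statistic

$$\sum_{j\in I}\omega_jx_j+\sum_{j\le h}2^{-j}x_j.$$

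The maximum of these statistics ranks the points of parity $+1$ first, and orders them by their reserved coordinates.

At most a fraction $(1-\rho)/2$ of the $g_i$ preserve this parity. Their reserved coordinates are independent of the choice of $I$. By the law of large numbers, every point in the top fraction $v$ of the parity class has

$$\hat P\le v(1-\rho)/2+o_P(1).$$

The error term is uniform, since there are only $2^h$ reserved patterns. As $v(1-\rho)/2<p$, all these points are rejected with probability tending to one. Their mass is $v/2>p$. ■

## 8 Discussion

Validity on average over random transformations is treated by Hemerik and Goeman [9] and by Ramdas et al. [14]. Our results do not conflict with it. Our null distributions are chosen after $G_m$, as the order of quantifiers in (1) permits. They also use a fixed expression matrix or non-identically distributed observations, so they do not settle the question for i.i.d. samples.

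Particular fixed sets of permutations are known to give invalid tests [14, 15]. Barber and Ramdas [3] prove a factor-two bound for forward–backward kernels, and additive bounds in terms of total variation distance. The first requires structure that a random list generally lacks. The second gives almost nothing for a list that covers a vanishing part of the orbit. To our knowledge, the worst-case excess of a typical random list had not been quantified. A separate difficulty arises when the family of thresholds is learned from the data [10], which is why Remark 1 fixes that family in advance.

Several ideas come from combinatorics and learning theory. Rejection sets are directed analogues of degenerate induced subgraphs [1], whose complements are the contagious sets studied in [8]. Theorem 1 combines an expander mixing argument with the Alon–Roichman theorem [2] and its sharpening in [4]. Alon and Roichman also showed that abelian groups need order $\ln N$ generators to expand. The fluctuation $(\varepsilon m)^{-1/2}$ is the one behind the entropy-loss bound for extractors [13]. The leave-two-out calculation in Theorem 3 follows the stability literature [6].

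Hamming balls were used to produce large eigenvalues in abelian Cayley graphs by Friedman and Tillich [7] and by Navon and Samorodnitsky [12]. A large eigenvalue alone does not reverse Lemma 2. That requires a bounded function whose discrepancy is concentrated on a small set, which the marked spheres of Theorem 2 provide.

## 9 Conclusions

A random sample of transformations can be certified for all null distributions at once, but on orbits with $N\gg m^{1/3}$ points only at a cube-root rate. For label permutations we have found the exact order in the range of Corollary 2. For sign flips we have shown that the necessary sample size is linear in the number of observations and, up to a logarithm, cubic in the inverse tolerance. We have not closed the remaining factor $\ln(1/\eta)$ in Corollary 1.
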